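# Curve Selection and Puiseux Expansions in Smooth Convex Programming Problems with Multiple Solutions

Claude

*Autonomous unpublished manuscript*

We consider a minimax problem with $C^\infty$ data which depends on one parameter $\theta\ge0$ and is convex for each value of it. The maximum is taken over finitely many functions or, more generally, over a compact convex semialgebraic set of multipliers. We show that the sublevel sets obey the curve selection lemma, up to an error vanishing to infinite order. If solutions remain bounded, we deduce an alternative for the optimal value. Either it has a complete asymptotic Puiseux expansion, or it is a finite Puiseux sum followed by one term: a rational power of $\theta$ times a factor tending to zero or infinity more slowly than any power. No growth condition, uniqueness or analyticity is assumed. The results apply to convex nonlinear and semidefinite programs with bounded solutions and multipliers growing at most polynomially in $1/\theta$.

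*Keywords:* Convexity, sensitivity analysis, multiple solutions, curve selection, Puiseux series, semidefinite programming.

## 1. Introduction

Expansions of the value $v(\theta)$ of a perturbed program beyond the first order are usually obtained in two steps. A growth condition first gives an estimate

$$\|x(\theta)-u\|=O(\theta^\delta),\qquad \delta>0, \tag{1.1}$$

where $x(\theta)$ solves the perturbed problem and $u$ the original one. This estimate then allows the data to be replaced by Taylor polynomials at $u$ (e.g. [1, 8, 10, 17]).

When solutions are not isolated, growth controls only the distance to the solution set, and (1.1) is lost. Bonnans and Ioffe [7] characterized quadratic growth and its strong form for smooth convex programs, and pointed out that a corresponding theory of expansions of the value and of approximate solutions was missing. For convex problems the first order is given by Gol'shtein's theorem [12]. Second order results are known under regularity conditions or for special structures [8, 9, 16, 18]. Kiselman [13] proved, without curvature assumptions, that a plane shadow of a $C^{2,1}$ convex body in $\mathbb R^3$ has a twice differentiable boundary. Expansions of all orders follow from Puiseux's theorem when the data are semialgebraic (see e.g. [2]). Smooth convex problems, on the other hand, are known to display many kinds of oscillation [6, 11].

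The purpose of this paper is to show that, for one-parameter problems with $C^\infty$ data, convexity can replace both the growth condition and the algebraic structure. We obtain a theory of all orders, fractional ones included, and we identify the only way in which an expansion can break off. The perturbed problems have to be convex too. Without this we show that a second order expansion may fail to exist even under the strong quadratic growth condition of [7].

We start with the problems

$$\min_{x\in\mathbb R^n} f(x,\theta),\qquad f(x,\theta):=\max_{\lambda\in\Delta}\ \lambda\cdot F(x,\theta). \tag{$P_\theta$}$$

If $\Delta$ is the standard simplex, $f$ is the maximum of finitely many functions. If $\Delta$ is the set of positive semidefinite matrices of trace one, $f$ is a largest eigenvalue.

The main results, Theorems 2.3 and 2.4, are stated in section 2 and proved in sections 5 and 6. Section 3 contains consequences for approximate solutions and examples showing the role of the assumptions. In section 4 we prove the fact which replaces (1.1): although the solutions may lie beyond the reach of Taylor's formula, sufficiently good supporting hyperplanes of the Lagrangian can be found within it. Constrained problems are treated in section 7.

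## 2. Curve selection and expansion of the value

Set $\mathcal L(x,\lambda,\theta):=\lambda\cdot F(x,\theta)$ and $\sigma(y):=\max_{\lambda\in\Delta}\lambda\cdot y$. Our standing assumption is

**(H)** $F:\mathbb R^n\times\mathbb R\to\mathbb R^m$ is of class $C^\infty$, the set $\Delta\subset\mathbb R^m$ is nonempty, compact, convex and semialgebraic, and $\mathcal L(\cdot,\lambda,\theta)$ is convex for all $\lambda\in\Delta$, $\theta\in[0,1]$.

Statements about the value $v(\theta)$ of $(P_\theta)$ also require

**(B)** For all small $\theta>0$, problem $(P_\theta)$ has a solution in a fixed ball.

By convexity, (B) holds if the solution set of $(P_0)$ is nonempty and bounded.

We write $B(r)$ for the closed ball of radius $r$ about the origin. A *Puiseux polynomial* is a finite sum $\sum c_\alpha\theta^\alpha$ with rational $\alpha\ge0$. An *arc from $u$* is a vector Puiseux polynomial $x(\theta)$ with $x(0)=u$. A function is *flat*, written $O(t^\infty)$, if it is $O(t^N)$ for every $N$ as $t\downarrow0$. A function $\eta$ is *slow* if

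$$\eta(\theta)\to0\quad\text{and}\quad \eta(\theta)/\theta^\varepsilon\to+\infty\ \text{ for every }\varepsilon>0,\qquad\text{as }\theta\downarrow 0.$$

Inequalities between functions of $\theta$ are meant for small $\theta>0$.

Given a rational $\delta\in(0,1]$ and an integer $M$, a *Taylor model* is a Taylor polynomial $T$ of $F$ at $(0,0)$ of degree so high that

$$\|F-T\|+\|F_x-T_x\|=o(\theta^M)\quad\text{uniformly for }x\in B(\theta^\delta). \tag{2.1}$$

The next two propositions collect what we need from real algebraic geometry. They do not involve convexity and we claim no novelty for them.

**Proposition 2.1.**

(i) *A bounded semialgebraic function of $\theta>0$ is, near $0$, a convergent power series in some $\theta^{1/q}$.*

(ii) *If $(u,0)$ is in the closure of a semialgebraic set $E\subset\mathbb R^n\times(0,\infty)$, there is a semialgebraic $x(\theta)\to u$ with $(x(\theta),\theta)\in E$ for small $\theta$.*

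(iii) *Let $G$ be bounded and semialgebraic on $(0,1]^2$, and let $M$ be a positive integer. There are $\kappa>0$, finitely many rational $\alpha\in[0,M]$ and semialgebraic functions $c_\alpha$ such that, for small $r$ and $0<\theta\le r^\kappa$,*

$$\Big|G(r,\theta)-\sum_\alpha c_\alpha(r)\theta^\alpha\Big|\le\theta^M,\qquad |c_\alpha(r)|\le r^{-\kappa}.$$

**Proof.** For (i) and (ii) see [3, Chapter 3] and [5]. For (iii), regard $G$ as a semialgebraic function of $\theta$ over the real closed field of germs at $0^+$ of semialgebraic functions of $r$. It has a Puiseux expansion over this field [3, Section 3.3]. Its truncation at order $M$ satisfies the first inequality for $0<\theta<\tau$, where $\tau$ is a positive germ. This first order statement then holds for each small real $r$. Finally $\tau(r)>r^\kappa$ and $|c_\alpha(r)|\le r^{-\kappa}$ if $\kappa$ is large. □

**Proposition 2.2.** *Let $H(y,\theta)$ be a $C^\infty$ map into $\mathbb R^s$ and let $h\ge0$ be continuous and semialgebraic on $\mathbb R^s$. Suppose that for every $N$ there is an arc $y(\theta)$ from $y_0$ with $h(H(y(\theta),\theta))=O(\theta^N)$. Then there are an integer $q\ge1$ and a $C^\infty$ curve $y(t)$ with $y(0)=y_0$ and $h(H(y(t),t^q))=O(t^\infty)$.*

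**Proof.** Let $y_0=0$. The closed set $h^{-1}(0)$ is a finite union, over $a$, of sets $\{p_{ab}\ge0\ \forall b\}$ defined by finitely many polynomials [5, Theorem 2.7.2]. By Łojasiewicz's inequality [5, Corollary 2.6.7], used in both directions, we may replace $h$ by $\min_a\max_b(-p_{ab})^+$.

Along an arc each $p_{ab}\circ H$ has an asymptotic Puiseux expansion. So for each $N$ there is an $a$ such that, along the $N$-th arc, the expansion of every $p_{ab}\circ H$ is nonnegative or has order at least $N$. Fix an $a$ which occurs for infinitely many $N$, and let $g_b\in A:=\mathbb R[[y,\theta]]$ be the Taylor series of $p_{ab}\circ H$.

The system $\theta>0$, $g_b\ge0$ has a solution in the real spectrum of $A$. Otherwise, by the Positivstellensatz [5, Proposition 4.4.1], some $-\theta^{2e}$ would be a sum of terms, each a square times a product of some of $\theta$ and the $g_b$. Substituting an arc with $N>2e$ makes each term nonnegative or of order greater than $2e$, which is absurd.

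The homomorphism theorem for formal power series ([14], [15, Chapter IV]) says that finitely many sign conditions which hold at a point of the real spectrum of $A$ also hold after substituting suitable series $y(t),\theta(t)\in t\,\mathbb R[[t]]$, ordered by $t>0$. As $\theta(t)>0$, a change of parameter gives $\theta=t^q$. By Borel's theorem $y(t)$ is the Taylor series of a $C^\infty$ curve, and this curve has the required property. □

We can now state the main theorems.

**Theorem 2.3.** *Assume* (H). *Let $P$ be a Puiseux polynomial, and let $\theta_k\downarrow0$ and $x_k\to u$ satisfy $f(x_k,\theta_k)\le P(\theta_k)$. Then there are an integer $q\geq 1$ and a $C^\infty$ curve $x(t)$ with $x(0)=u$ such that*

$$f(x(t),t^q)\le P(t^q)+O(t^\infty).$$

*In particular, for every $N$ there is an arc from $u$ along which $f\le P+\theta^N$.*

No rate of convergence of $x_k$ is assumed, and the sequence $\theta_k$ may be arbitrarily sparse.

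**Theorem 2.4.** *Assume* (H) *and* (B). *Then exactly one of the following holds.*

(a) *There are an integer $q\ge1$, a $C^\infty$ function $\psi$ and a $C^\infty$ curve $x(t)$ such that*

$$v(t^q)=\psi(t)+O(t^\infty),\qquad f(x(t),t^q)=v(t^q)+O(t^\infty).$$

*Thus $v$ has a complete asymptotic expansion in powers of $\theta^{1/q}$. Any limit point of solutions as $\theta\downarrow0$ can be prescribed as $x(0)$, with $q$ depending on it.*

(b) *$v(\theta)=P(\theta)-\theta^w\eta(\theta)$, where $P$ is a Puiseux polynomial, $w\ge0$ is rational and $\eta$ is slow.*

(c) *$v(\theta)=P(\theta)+\theta^w/\eta(\theta)$, where $P$ is a Puiseux polynomial, $w>0$ is rational and $\eta$ is slow.*

*If $\Delta$ is a polytope, case* (c) *does not occur.*

## 3. Approximate solutions and examples

Under (H) and (B) the value $v$ is bounded near $0$. Define

$$\omega:=\sup\{\alpha:\ v=P+O(\theta^\alpha)\text{ for some Puiseux polynomial }P\}\in[0,\infty].$$

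A slow function is not asymptotic to a multiple of a power of $\theta$. Hence $\omega=\infty$ in case (a), $\omega=w$ in cases (b) and (c), and the three cases exclude each other.

If $\beta\in[0,\omega)$ is rational, some Puiseux polynomial satisfies $v\le P\le v+\theta^\beta$. So by Theorem 2.3, from every limit point of solutions there starts an arc with

$$f(x(\theta),\theta)\le v(\theta)+2\theta^\beta. \tag{3.1}$$

The following corollary also depends on Theorem 2.3 only. Put $S_\alpha(\theta):=\{x: f(x,\theta)\le v(\theta)+\theta^\alpha\}$.

**Corollary 3.1.** *Assume* (H) *and* (B).

(i) *For every Puiseux polynomial $P$ and rational $\alpha\ge0$, the quotient $(v-P)/\theta^\alpha$ has a limit in $[-\infty,+\infty]$ as $\theta\downarrow0$.*

(ii) *Let $\alpha\in(0,\omega)$ be rational. If $\theta_k\downarrow0$, $x_k\in S_\alpha(\theta_k)$ and $x_k\to u$, then some arc from $u$ lies in $S_\alpha(\theta)$ for all small $\theta$. In particular the sets $S_\alpha(\theta)$ converge in the sense of Painlevé–Kuratowski.*

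(iii) *If* (1.1) *holds along a single sequence of solutions, then $\omega=\infty$.*

**Proof.** (i) Let $c$ exceed the lower limit. Applying Theorem 2.3 to $P+c\theta^\alpha$ and a convergent sequence of solutions, we see that the upper limit is at most $c$.

(ii) Take a rational $\beta\in(\alpha,\omega)$. Theorem 2.3 gives an arc $y(\theta)$ from $u$ along which $f\le v+\theta^\alpha+2\theta^\beta$. Let $x(\theta)$ satisfy (3.1) and set $\gamma=(\beta-\alpha)/2$. By convexity $(1-\theta^\gamma)y(\theta)+\theta^\gamma x(\theta)\in S_\alpha(\theta)$.

(iii) Let $u=0$. After decreasing $\delta$, the solutions in question lie in $B(\theta_k^\delta)$ with $\delta$ rational. By (2.1) and Proposition 2.1(i), for each $M$ there is a $P$ with $v(\theta_k)=P(\theta_k)+O(\theta_k^M)$. Now use (i). □

The strong quadratic growth condition (SQG) of [7], together with the upper estimate recalled there, makes $(v(\theta)-v(0)-v'(0)\theta)/\theta^2$ bounded. If the perturbed problems are convex and $C^\infty$, this quotient therefore converges. For the nonconvex perturbations allowed in [7] it need not.

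**Example 3.2.** Let $g(x)=e^{-1/x^2}$ and $h(s)=\frac12s\sin\log s$, both extended by $0$ at the origin. The function $h\circ g$ is $C^\infty$. Put

$$f(x,\theta)=\max\{\theta(h(g(x))+g(x)-\theta),\ \theta(h(g(x))-g(x)+\theta),\ x^2-1\}.$$

At $\theta=0$ the three functions are convex and the solution set is $[-1,1]$. Since $h$ is $1$-Lipschitz, $f(x,\theta)\ge\theta h(\theta)$, with equality for small $\theta$ when $g(x)=\theta$. Thus

$$v(\theta)=\tfrac12\theta^2\sin\log\theta .$$

In the notation of [7] we have $\mu=0$ and $\overline S=\{0\}$, and (SQG) holds because $f\ge-\theta^2/2$.

**Example 3.3.** Both (b) and (c) occur. Let $\phi''=e^{-1/x^2}$ and $\phi(0)=\phi'(0)=0$. For

$$f(x,\theta)=\max\{\theta\phi(x)-\theta^2x,\ x^2-1\}$$

we have $v=-\theta^2\eta$ with $\eta(\theta)=\max_x(x-\phi(x)/\theta)$. This tends to $0$, and testing with $x=\theta^\varepsilon$ shows that it is slow. So (b) is possible even under (SQG). For

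$$f(x,\theta)=\sqrt{x^2+\theta^2}-x+\phi(x),$$

where $\Delta$ is a disc, the solutions tend to $0$, so that $v/\theta^2\to+\infty$. The same test gives $v\le\theta^{2-\varepsilon}$. This is case (c).

**Example 3.4.** Theorem 2.3 fails without convexity (take $f=\theta-\phi(x)$), and the flat error cannot be dropped (take $f=e^{-1/\theta^2}\sin(1/\theta)$).

It also fails for two parameters. Let $b_k=16^{-k}$ and $\theta_k=e^{-1/b_k}$. Let $\chi$ be a nondecreasing $C^\infty$ function, zero on $(-\infty,0]$ and equal to $\theta_k$ on $[b_k/8,b_k]$. The function

$$f(x,\theta,s)=\max\Big\{|\theta x-s|,\ \int_0^x(x-y)(\theta-\chi(y))^2dy-\frac{s^2}4+\theta^4\Big\}$$

is a maximum of three smooth functions convex in $x$, and $f(b_k,\theta_k,\theta_kb_k)\le0$ for large $k$. Along a smooth curve through the origin the integral equals $\theta^2x^2/2$ up to a flat error. If $f$ is flat along the curve, then so is $s^2/4+\theta^4$, and both parameters are flat.

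## 4. Studying the Lagrangian

Let $\theta_k\downarrow0$ and let $\lambda_k\in\Delta$ be arbitrary. Set

$$L_k:=\mathcal L(\cdot,\lambda_k,\theta_k),\qquad m_k(r):=\min_{B(r)}L_k .$$

The derivatives of $L_k$ of any given order are bounded on $B(1)$, uniformly in $k$.

**Theorem 4.1.** *Assume* (H) *and let $M$ be a positive integer. After passing to a subsequence, there are a rational $\delta\in(0,1]$ and points $z_k\in B(\theta_k^\delta)$ such that, with*

$$\ell_k(x):=L_k(z_k)+\nabla L_k(z_k)\cdot(x-z_k),$$

*one of the following holds.*

(i) $\|\nabla L_k(z_k)\|\le\theta_k^M$.

(ii) *$\|\nabla L_k(z_k)\|=\theta_k^{w+o(1)}$ for some real $w\in[0,M]$, and for every rational $\varepsilon\in(0,\delta)$ and all large $k$*

$$\ell_k\ge m_k(\theta_k^{\varepsilon/2})+\theta_k^{w+\varepsilon}\quad\text{on }B(\theta_k^\varepsilon). \tag{4.1}$$

**Proof.** *Step 1.* Let $z_k(r)$ minimize $L_k$ on $B(r)$ and put $p_k(r):=\|\nabla L_k(z_k(r))\|$. If $p_k(r)>0$, there is a unit vector $e$ with $z_k(r)=re$ and $\nabla L_k(z_k(r))=-p_k(r)e$. In all cases convexity gives

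$$m_k(s)\ge m_k(r)-p_k(r)(s-r),\qquad r,s>0. \tag{4.2}$$

It follows that $p_k$ is nonincreasing. Pass to a subsequence along which

$$w(\delta):=\lim_k\frac{\log p_k(\theta_k^\delta)}{\log\theta_k}\in[0,\infty]$$

exists for all rational $\delta\in(0,1]$. The function $w$ is nonincreasing. If $w(\delta)>M$ for some $\delta$, then (i) holds with $z_k=z_k(\theta_k^\delta)$. So assume that $w\le M$ everywhere.

*Step 2.* We claim that $w$ takes at most $2n$ values. Otherwise there are $\delta_1>\dots>\delta_{2n+1}$ with $w(\delta_j)$ strictly increasing. In this step we drop the index $k$ and write $r_j=\theta^{\delta_j}$, $p_j=p(r_j)$ and $z(r_j)=r_je_j$. Then

$$r_j=o(r_{j+1}),\qquad p_{j+1}=o(p_j),\qquad p_j\ge\theta^{M+1}.$$

Fix $j$ and $l\ge j+2$, and consider

$$\varphi(s):=L\big(r_je_j+s(r_le_l-r_je_j)\big),\qquad s\in[0,1].$$

By convexity $m(r_l)\le\varphi\le m(r_j)$. Using (4.2) twice, we get

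$$m(r_j)-m(r_l)\le p_jr_{j+1}+p_{j+1}r_l=o(p_jr_l).$$

Choose an integer $D$ with $D\delta_l>M+1$. On $[0,1]$, $\varphi$ differs from its Taylor polynomial of degree $D$ at $0$ by $O(r_l^{D+1})=o(p_jr_l)$. This polynomial therefore has oscillation $o(p_jr_l)$ on $[0,1]$. Since norms on polynomials of degree at most $D$ are equivalent, $\varphi'(0)=o(p_jr_l)$. But

$$\varphi'(0)=-p_j(r_l\,e_j\cdot e_l-r_j).$$

Hence $e_j\cdot e_l\to0$. The $n+1$ unit vectors $e_1,e_3,\dots,e_{2n+1}$ of $\mathbb R^n$ are thus asymptotically orthogonal, which is impossible.

*Step 3.* Being monotone, the function $w(\cdot)$ is equal to a constant $w$ on some $(0,\delta]$. Put $z_k=z_k(\theta_k^\delta)$ and let $\varepsilon\in(0,\delta)$ be rational. On $B(\theta_k^\varepsilon)$ we have, by (4.2),

$$\ell_k\ge m_k(\theta_k^\delta)-p_k(\theta_k^\delta)\theta_k^\varepsilon
\ge m_k(\theta_k^{\varepsilon/2})+p_k(\theta_k^{\varepsilon/2})(\theta_k^{\varepsilon/2}-\theta_k^\delta)-p_k(\theta_k^\delta)\theta_k^\varepsilon .$$

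The last two terms have sizes $\theta_k^{w+\varepsilon/2+o(1)}$ and $\theta_k^{w+\varepsilon+o(1)}$. This proves (4.1). □

We shall use the theorem through a semialgebraic minorant of $f$. Let $T$ be a Taylor model for $\delta$ and $M$, and define

$$g(x,\theta):=\max\big\{\lambda\cdot\big(T(z,\theta)+T_x(z,\theta)(x-z)\big):\ \lambda\in\Delta,\ z\in B(\theta^\delta)\big\}.$$

This function is semialgebraic. A convex function lies above its tangent planes, so (2.1) gives, for large $k$,

$$\ell_k(x)-\theta_k^M\le g(x,\theta_k)\le f(x,\theta_k)+\theta_k^M,\qquad \forall x\in B(1). \tag{4.3}$$

Note that (4.3) holds on a fixed ball, although Taylor's formula was used only on $B(\theta^\delta)$.

## 5. Proof of Theorems 2.3 and 2.4

We use the minimax theorem in the following form: for every nonempty convex set $C$ and every $\theta\in[0,1]$ there is $\lambda\in\Delta$ with $\inf_C\mathcal L(\cdot,\lambda,\theta)=\inf_Cf(\cdot,\theta)$.

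**Proof of Theorem 2.3.** Let $u=0$. By Proposition 2.2, applied to $H=(F,\theta)$ and $h(y,\theta)=(\sigma(y)-P(|\theta|))^+$, it suffices to find for each positive integer $N$ an arc from $0$ along which $f\le P+\theta^N$. Suppose that for some $N$ there is none.

For each rational $\delta\in(0,1]$ we then have

$$f(\cdot,\theta_k)\ge P(\theta_k)+\tfrac12\theta_k^N\quad\text{on }B(\theta_k^\delta),\ \text{ for large }k. \tag{5.1}$$

Indeed, otherwise take a Taylor model for $\delta$ and $N$. The semialgebraic set

$$\{(x,\theta):\ \theta>0,\ \|x\|\le\theta^\delta,\ \sigma(T(x,\theta))\le P(\theta)+\tfrac23\theta^N\}$$

has the origin in its closure. It contains a curve as in Proposition 2.1(ii), and a sufficiently long truncation of this curve is an arc of the forbidden kind.

By a diagonal argument there are $\delta_k\to0$ such that the inequality in (5.1) holds on $B(\theta_k^{\delta_k})$ for large $k$. Choose $\lambda_k\in\Delta$ such that $L_k\ge P(\theta_k)+\frac12\theta_k^N$ on this ball, and apply Theorem 4.1 with $M=N+1$. In both of its cases we obtain from (4.3), for every small rational $\varepsilon>0$ and large $k$,

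$$g(\cdot,\theta_k)\ge P(\theta_k)+\tfrac12\theta_k^N-3\theta_k^M\quad\text{on }B(\theta_k^\varepsilon). \tag{5.2}$$

On the other hand, (4.3) gives $g(x_k,\theta_k)\le P(\theta_k)+\theta_k^M$. As $g$ is semialgebraic, there is a semialgebraic $x(\theta)\to0$ with $g(x(\theta),\theta)\le P(\theta)+\theta^M$. By Proposition 2.1(i), $x(\theta)\in B(\theta^\varepsilon)$ if $\varepsilon$ is small. At $\theta=\theta_k$ this contradicts (5.2). □

**Proof of Theorem 2.4.** We may now use (3.1) and Corollary 3.1. Take any sequence of solutions $x_k$ of $(P_{\theta_k})$, with $\theta_k\downarrow0$, which converges, say to $0$. Choose $\lambda_k\in\Delta$ with $\inf L_k=v(\theta_k)$. We may assume that $\lambda_k\to\bar\lambda$.

*Case 1: $\omega=\infty$.* Given $N$, let $z(\theta)$ be an arc from $0$ satisfying (3.1) with $\beta=2N$. Then

$$\inf L_k\le L_k(z(\theta_k))\le f(z(\theta_k),\theta_k)\le\inf L_k+2\theta_k^{2N}.$$

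The Hessians of $L_k$ are uniformly bounded near $0$, so $\nabla L_k(z(\theta_k))=O(\theta_k^N)$. Thus the residual

$$R(x,\lambda,\theta):=\operatorname{dist}(\lambda,\Delta)+|f(x,\theta)-\mathcal L(x,\lambda,\theta)|+\|\nabla_x\mathcal L(x,\lambda,\theta)\|$$

is $O(\theta_k^N)$ at $(z(\theta_k),\lambda_k,\theta_k)$. Along $z(\theta)$, both $F$ and $F_x$ are Puiseux polynomials up to $O(\theta^N)$. Proposition 2.1(ii) and truncation therefore give an arc $\lambda(\theta)$ from $\bar\lambda$ with $R(z(\theta),\lambda(\theta),\theta)=O(\theta^N)$.

Now $R$ is a continuous semialgebraic function of $(\lambda,F,F_x)$. By Proposition 2.2 there are smooth curves with $x(0)=0$ and $R(x(t),\lambda(t),t^q)=O(t^\infty)$. Put $\psi(t)=\mathcal L(x(t),\lambda(t),t^q)$. Then

$$v(t^q)\le f(x(t),t^q)=\psi(t)+O(t^\infty).$$

Let $\lambda'(t)$ be the projection of $\lambda(t)$ onto $\Delta$. Evaluating the tangent plane of $\mathcal L(\cdot,\lambda'(t),t^q)$ at $x(t)$ on a solution given by (B), we get $v(t^q)\ge\psi(t)-O(t^\infty)$. This is (a).

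*Case 2: $\omega<\infty$.* Apply Theorem 4.1 with an integer $M>\omega$, and put

$$G(r,\theta):=\min_{B(r)}g(\cdot,\theta).$$

By (4.3) and since $x_k\to0$, for each fixed $r\in(0,1]$ and large $k$

$$v(\theta_k)-2\|\nabla L_k(z_k)\|-\theta_k^M\le G(r,\theta_k)\le v(\theta_k)+\theta_k^M. \tag{5.3}$$

In case (i) of Theorem 4.1 this gives $v(\theta_k)=G(1,\theta_k)+O(\theta_k^M)$. Then $\omega\ge M$ by Proposition 2.1(i) and Corollary 3.1(i), which is false. So case (ii) holds, and for small rational $\varepsilon$ and large $k$

$$f(\cdot,\theta_k)\ge\ell_k\ge v(\theta_k)+\theta_k^{w+\varepsilon}\quad\text{on }B(\theta_k^\varepsilon). \tag{5.4}$$

Every arc from $0$ lies in $B(\theta^\varepsilon)$ if $\varepsilon$ is small. Comparing (5.4) with (3.1), we find that $\omega\le w$.

Expand $G$ as in Proposition 2.1(iii). Let $a$ be the least exponent whose coefficient is not constant near $r=0$, with $a=M$ if there is none. Set $P:=\sum_{\alpha<a}c_\alpha\theta^\alpha$. Using (5.3) for two values of $r$, we see that $a\ge w$.

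The right inequality in (5.3) bounds $(v(\theta_k)-P(\theta_k))/\theta_k^a$ from below. By (5.4) and (4.3) we also have $v(\theta_k)\le G(\theta_k^\varepsilon,\theta_k)+\theta_k^M$. Hence, for small rational $\varepsilon$ and large $k$,

$$v(\theta_k)-P(\theta_k)\le\sum_{\alpha\ge a}c_\alpha(\theta_k^\varepsilon)\theta_k^\alpha+2\theta_k^M=O(\theta_k^{a-\kappa\varepsilon}). \tag{5.5}$$

Corollary 3.1(i) now gives $\omega\ge a$. Therefore $a=w=\omega<M$, and $w$ is rational.

Since $G$ is nonincreasing in $r$, so is $c_w$. Being semialgebraic and not constant, it is strictly decreasing near $0$. Let $c\in(-\infty,+\infty]$ be its limit at $0$. By (5.3),

$$\liminf_k\ (v(\theta_k)-P(\theta_k))/\theta_k^w\ \ge\ c. \tag{5.6}$$

If $c=+\infty$, then $w>0$ because $v$ is bounded, and (5.5), (5.6) and Corollary 3.1(i) give (c).

If $c$ is finite, then $c-c_w(r)\ge r^\gamma$ for some $\gamma>0$ and small $r$. Put $\eta:=(P+c\theta^w-v)/\theta^w$. By (5.6), $\limsup\eta(\theta_k)\le0$. For small $\varepsilon$ the terms of (5.5) with exponent greater than $w$ are $o(\theta_k^{w+\gamma\varepsilon})$, so that $\eta(\theta_k)\ge\frac12\theta_k^{\gamma\varepsilon}$. By Corollary 3.1(i), $\eta$ is slow. This is (b), with $P+c\theta^w$ in place of $P$.

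The assertion on polytopes is proved in the next section. □

## 6. Finitely many functions

If $\Delta$ is a polytope, then $f=\max_if_i$ for finitely many smooth functions $f_i$, convex in $x$. We show that (c) is impossible. This is an analogue, for orders of vanishing, of the attainment of the infimum in convex polynomial programs [4].

Suppose that (c) holds, and let $0$ be a limit point of solutions. Let $\mathbb P$ be the ordered field of formal real Puiseux series in $\theta$. Let $\mathcal O$ and $\mathfrak m$ consist of the series of order $\ge0$ and $>0$ respectively. Substitution in the Taylor series of $f_i$ defines $\hat f_i:\mathfrak m^n\to\mathcal O$. For $X=(x,y)\in\mathfrak m^n\times\mathcal O$ put

$$h_i(X):=\hat f_i(x)-P-y.$$

*Step 1.* For rational $\delta\in(0,1]$ let $V_\delta(\theta):=\min_{B(\theta^\delta)}f(\cdot,\theta)$. A Taylor model with $M>w$ and the inequality $V_\delta\ge v$ show that $V_\delta-P$ is asymptotic to a positive multiple of $\theta^{\beta(\delta)}$, with $\beta(\delta)<w$. By Theorem 2.3, $\beta(\delta)\to w$ as $\delta\to0$.

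Choose $\delta_j\downarrow0$ such that $\beta_j:=\beta(\delta_j)$ is strictly increasing, and write $V_{\delta_j}-P\sim b_j\theta^{\beta_j}$. Let $x_j\in\mathfrak m^n$ be the expansion of a semialgebraic minimizer of the Taylor model on $B(\theta^{\delta_j})$, and let $y_j:=\max_i\hat f_i(x_j)-P$. The points $X_j=(x_j,y_j)$ satisfy

$$\|x_j\|\le\theta^{\delta_j},\qquad y_j\in\theta^{\beta_j}(b_j+\mathfrak m),\qquad h_i(X_j)\le0\ \ \forall i.$$

We shall construct a point which improves on one of them by a factor of two.

*Step 2.* Fix $i$ and a finite set $J$ of at least two indices. On the hyperplane $\sum_{l\in J}\tau_l=1$, the expression $h_i(\sum_{l\in J}\tau_lX_l)$ is a Puiseux series whose coefficients are real polynomials in $\tau$. Let $\theta^{\rho(J)}\pi_J(\tau)$ be its leading term, with $\rho(J)=\infty$ if the series is zero.

The polynomial $\pi_J$ is a pointwise limit of convex functions, hence convex, and it is nonpositive at the vertices of the simplex. If $\tau$ has entries in $\mathcal O$ and $\pi_J$ is negative at its constant term, then $h_i(\sum\tau_lX_l)<0$. We shall use two elementary facts:

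- A finite convex function which is constant on a line is constant on all parallel lines.
- A nonzero convex polynomial of one variable which is nonpositive at $0$ and $1$ is negative on $(0,1)$.

Write $\rho_{ab}=\rho(\{a,b\})$. The first fact gives

$$\rho(J)=\min_{l\in J\setminus\{a\}}\rho_{al}\qquad\text{for each }a\in J. \tag{6.1}$$

So for $a<b<c$ the least of $\rho_{ab},\rho_{ac},\rho_{bc}$ occurs at least twice. By Ramsey's theorem we may pass to a subsequence in which, for each $i$, all triples have the same pattern. The pattern $\rho_{ac}>\rho_{ab}=\rho_{bc}$ is impossible, since it would give $\rho_{13}>\rho_{23}=\rho_{34}=\rho_{13}$. Each $i$ is thus of one of three types:

$$(+)\ \ \rho_{ab}>\rho_{ac}=\rho_{bc};\qquad(-)\ \ \rho_{bc}>\rho_{ab}=\rho_{ac};\qquad(0)\ \ \rho_{ab}=\rho_{ac}=\rho_{bc}.$$

*Step 3.* Consider the vectors

$$Y_s:=\big(1,\tfrac12(X_{2s-1}+X_{2s})\big)\in\mathbb P^{n+2},\qquad s=1,\dots,2n+5.$$

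Let $U_s^-$ and $U_s^+$ be the $\mathcal O$-modules generated by those preceding and following $Y_s$. The vectors $Y_s$ which do not belong to $U_s^-+\mathfrak mU_s^+$ are linearly independent over $\mathbb P$. Indeed, a relation between them could be scaled to have coefficients in $\mathcal O$, not all in $\mathfrak m$, and then solved for the last vector whose coefficient is not in $\mathfrak m$. So there are at most $n+2$ such vectors. The same holds with $+$ and $-$ exchanged.

Hence for some $s$ there are $E^\pm\in\mathfrak mU_s^\pm$ with $Y_s-E^+\in U_s^-$ and $Y_s-E^-\in U_s^+$. Then

$$Y_s-E^+-E^-\in U_s^-\cap U_s^+.$$

The first coordinate of this vector lies in $1+\mathfrak m$. Dividing by it, we obtain a vector $(1,C)$. Put $j=2s-1$, $J^-=\{1,\dots,j-1\}$ and $J^+=\{j+2,\dots,4n+10\}$. The point $C$ is an affine combination with coefficients in $\mathcal O$ in three ways:

1. of the $X_l$, $l\in J^-$;
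2. of the $X_l$, $l\in J^+$;
3. of all $X_l$, $l\le 4n+10$, with coefficients congruent modulo $\mathfrak m$ to those of $\frac12(X_j+X_{j+1})$.

In particular $J^-$ and $J^+$ are nonempty, so each has at least two elements.

*Step 4.* Let $X=(x,y):=\frac12(C+X_j)$. We claim that $h_i(X)\le0$ for every $i$.

If $i$ has type $(+)$, take $J=J^-\cup\{j\}$. By (6.1) with $a=1$, we have $\rho(J)<\rho(J^-)$. So $\pi_J$ vanishes where $\tau_j=0$, and is therefore a nonzero convex polynomial in $\tau_j$ alone. It is negative at $\tau_j=\frac12$, and the first representation gives $h_i(X)<0$. Type $(-)$ is treated in the same way, using $J^+\cup\{j\}$ and the second representation.

If $i$ has type $(0)$, take $J=\{1,\dots,4n+10\}$. If $\rho(J)=\infty$, then $h_i(X)=0$. Otherwise $\pi_J$ does not vanish identically on the edge joining the vertices $j$ and $j+1$, so it is negative inside this edge. The third representation gives $h_i(X)<0$.

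Finally, the first representation shows that $\|x\|\le\frac23\theta^{\delta_j}$, and the second that $y\in\theta^{\beta_j}(\frac12b_j+\mathfrak m)$. A sufficiently long truncation of $x$ is then an arc in $B(\theta^{\delta_j})$ along which $f-P\le\frac23b_j\theta^{\beta_j}$. This contradicts the definition of $b_j$ and completes the proof of Theorem 2.4. □

## 7. Constrained optimization

We now consider

$$\min f_0(x,\theta);\qquad \Phi(x,\theta)\in-K, \tag{$Q_\theta$}$$

where $K\subset\mathbb R^m$ is a closed convex semialgebraic cone with dual cone $K^*$. We assume that $f_0$ and $\Phi$ are $C^\infty$, and that $f_0(\cdot,\theta)$ and $\lambda\cdot\Phi(\cdot,\theta)$ are convex for all $\lambda\in K^*$, $\theta\in[0,1]$. This covers convex nonlinear, second order cone and semidefinite programs, with affine equations allowed.

Denote the value by $\operatorname{val}(\theta)$. A *Lagrange multiplier* is a $\lambda\in K^*$ such that $f_0(\cdot,\theta)+\lambda\cdot\Phi(\cdot,\theta)\ge\operatorname{val}(\theta)$ on $\mathbb R^n$.

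**Theorem 7.1.** *Under these assumptions:*

(i) *If $\theta_k\downarrow0$, $x_k$ is feasible for $(Q_{\theta_k})$ and $x_k\to u$, there are an integer $q\geq1$ and a $C^\infty$ curve with $x(0)=u$ and $\operatorname{dist}(\Phi(x(t),t^q),-K)=O(t^\infty)$.*

(ii) *Suppose that, for some integer $a\ge0$ and all small $\theta>0$, problem $(Q_\theta)$ has a solution in a fixed ball and a Lagrange multiplier of norm at most $\theta^{-a}$. Then either $\operatorname{val}$ has a complete asymptotic expansion in powers of some $\theta^{1/q}$, or it has one of the forms* (b), (c) *of* Theorem 2.4. *In the first case some $C^\infty$ curve $x(t)$ is feasible and optimal for $(Q_{t^q})$ up to flat errors. If $K$ is polyhedral,* (c) *does not occur.*

**Proof.** Let $\Delta':=K^*\cap[-1,1]^m$ and $p(y):=\max_{\lambda\in\Delta'}\lambda\cdot y$. Then

$$\operatorname{dist}(y,-K)\le p(y)\le\sqrt m\,\operatorname{dist}(y,-K),$$

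and (i) is Theorem 2.3 for $p\circ\Phi$.

For (ii), put $f:=\theta^{a+1}f_0+p\circ\Phi$. This function satisfies (H) with $\Delta=\{1\}\times\Delta'$, which is a polytope if $K$ is polyhedral. If $\lambda$ is the given multiplier and $\theta\le\frac12$, then $2\theta^{a+1}\lambda\in\Delta'$. Hence

$$f(x,\theta)\ge\theta^{a+1}\operatorname{val}(\theta)+\tfrac12p(\Phi(x,\theta)), \tag{7.1}$$

with equality at the solutions of $(Q_\theta)$. So (B) holds and $v=\theta^{a+1}\operatorname{val}$. We apply Theorem 2.4 and divide by $\theta^{a+1}$. No negative exponents appear, since $\operatorname{val}$ is bounded. In case (a), (7.1) shows that $p\circ\Phi$ is flat along the curve, and then so is $f_0-\operatorname{val}$. □

For problems with bounded solutions, the bound on the multipliers follows from a very weak form of the Slater condition. It suffices that, for some $b$, there be bounded points $\bar x(\theta)$ with

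$$\Phi(\bar x(\theta),\theta)+B(\theta^b)\subset-K.$$

Indeed, multipliers then exist, and each satisfies $\theta^b\|\lambda\|\le f_0(\bar x(\theta),\theta)-\operatorname{val}(\theta)$. The unperturbed problem need not be qualified or have any multiplier.

Some condition of this kind is necessary. The value of the linear program

$$\min x;\qquad 0\le x\le1,\quad e^{-1/\theta^2}\sin(1/\theta)\,(1-x)\le0$$

equals both $0$ and $1$ at arbitrarily small values of $\theta$.

## References

[1] A. Auslender, R. Cominetti: First and second order sensitivity analysis of nonlinear programs under directional constraint qualification conditions. Optimization 21, 1990, 351–363.

[2] S. Basu, A. Mohammad-Nezhad: On the central path of semidefinite optimization: degree and worst-case convergence rate. arXiv:2105.06630, 2021.

[3] S. Basu, R. Pollack, M.-F. Roy: Algorithms in Real Algebraic Geometry, 2nd ed., Springer, 2006.

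[4] E.G. Belousov, D. Klatte: A Frank–Wolfe type theorem for convex polynomial programs. Computational Optimization and Applications 22, 2002, 37–48.

[5] J. Bochnak, M. Coste, M.-F. Roy: Real Algebraic Geometry, Springer, 1998.

[6] J. Bolte, E. Pauwels: Curiosities and counterexamples in smooth convex optimization. Mathematical Programming 195, 2022, 553–603.

[7] J.F. Bonnans, A.D. Ioffe: Quadratic growth and stability in convex programming problems with multiple solutions. J. Convex Analysis 2, 1995, 41–57.

[8] J.F. Bonnans, A. Shapiro: Perturbation Analysis of Optimization Problems, Springer, 2000.

[9] D. Dentcheva, W. Römisch: Differential stability of two-stage stochastic programs. SIAM J. Optimization 11, 2000, 87–112.

[10] J. Gauvin, R. Janin: Directional behaviour of optimal solutions in nonlinear mathematical programming. Mathematics of Operations Research 13, 1988, 629–649.

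[11] J.C. Gilbert, C.C. Gonzaga, E. Karas: Examples of ill-behaved central paths in convex optimization. Mathematical Programming 103, 2005, 63–94.

[12] E.G. Gol'shtein: Theory of Convex Programming. Transl. Math. Monographs 36, Amer. Math. Soc., 1972.

[13] C.O. Kiselman: How smooth is the shadow of a smooth convex body? J. London Math. Soc. (2) 33, 1986, 101–109.

[14] G. Lassalle: Sur le théorème des zéros différentiable. In Singularités d'applications différentiables, Lecture Notes in Mathematics 535, Springer, 1976, 70–97.

[15] J.M. Ruiz: The Basic Theory of Power Series, Vieweg, 1993.

[16] A. Seeger: Second order directional derivatives in parametric optimization problems. Mathematics of Operations Research 13, 1988, 124–139.

[17] A. Shapiro: Sensitivity analysis of nonlinear programs and differentiability properties of metric projections. SIAM J. Control and Optimization 26, 1988, 628–645.

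[18] A. Shapiro: Perturbation theory of nonlinear programs when the set of optimal solutions is not a singleton. Applied Mathematics and Optimization 18, 1988, 215–229.
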